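# A Penalty Without Spurious Local Minima for Regression with Arbitrary Nonconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex constraints can describe a regression parameter more tightly than convex ones, but they create local minima. This paper attaches a penalty to every closed constraint set $\mathcal M$: the least variance of a random element of $\mathcal M$ with a given mean. For Gaussian designs, we prove that *all* stationary points of the penalized least squares problem are accurate once the sample size exceeds roughly twice a squared Gaussian width. No regularity of $\mathcal M$ is needed, and the factor two is sharp for this penalty. Applied to a net of $\mathcal M$, the penalty recovers stably from as few samples as any estimator, up to a universal constant and an iterated logarithm. For selecting $k$ group representatives with decaying effects, $(2+o(1))k$ noiseless samples make the truth the only stationary point, whereas every convex penalty needs $(2-o(1))k\log(p/k)$. Finally, for every product prior over groups, four times the recovery threshold of Bayes-optimal message passing suffices.

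## 1 Introduction

Consider the linear model
$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I),\tag{1}$$
where $\sigma\ge0$ and the $n\times p$ matrix $X$ has independent standard Gaussian entries, independent of $w$. Prior knowledge about $\beta^*$ is expressed by a nonempty closed set $\mathcal M\subseteq\mathbb R^p$, and leads to the problem
$$\min_\beta\ \frac1n\|y-X\beta\|^2\quad\text{s.t.}\quad\beta\in\mathcal M.\tag{$G$}$$
Norms are Euclidean unless marked otherwise. Since $\mathcal M$ is arbitrary, rows with a known covariance $\Sigma\succ0$ are covered by the substitution $\beta\mapsto\Sigma^{1/2}\beta$.

Wauthier and Donnelly [1] studied an instance of $(G)$ from genetics. The variables are partitioned into groups, and one seeks a few representatives from a few groups. Their constraint adds terms $\min(|\beta_i|,|\beta_j|)$, over pairs within a group, to the $\ell_1$ norm. Its convex hull is the $\ell_1$ ball, which ignores the groups. They gave a greedy homotopy and conditions under which it selects variables at least as well as the Lasso. They also suggested that no convex constraint has the desired effect, and proposed studying general unions of convex sets. Finally, they asked whether local minima are statistically consistent, expecting that the nonconvexity would have to be mild.

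Behind these points lies one question. *Can the full statistical benefit of a nonconvex constraint be obtained without bad local minima?* The formulation $(G)$ does not achieve this: if $\mathcal M$ is finite, every feasible point is a local minimum.

We show that a different formulation does, for every $\mathcal M$. It keeps the convex hull as its domain, and charges each point the variance needed to write it as a mixture of elements of $\mathcal M$. The main result (Theorem 1) bounds the error of every stationary point. We then compare this guarantee with arbitrary estimators (Theorem 2), specialize it to the selection of representatives (Theorem 3), and compare it with all convex penalties (Theorem 4) and with message passing (Theorem 5).

Section 2 discusses earlier work and Section 3 defines the penalty. Section 4 proves the main theorem and gives a greedy algorithm. The comparisons are in Section 5, and Section 6 states what remains open. Proofs not given in the text are in the Supplementary Material.

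## 2 Related Research

Guarantees for all local minima have been obtained one structure at a time. Loh and Wainwright [2, 3] treat separable sparse penalties of limited concavity, with an $\ell_1$ side constraint. Low-rank factorizations are treated in [4, 5]. For general sets, the closest result is that of Oymak, Recht and Soltanolkotabi [6], who show that projected gradient descent with a prescribed large step converges once $n$ is a constant multiple of a squared Gaussian width. Their theorem concerns one iteration. Ours concerns an objective, so it applies to any method that finds a stationary point, and it has the sharp constant for that objective.

The penalty itself is not new. It is the proximal hull [7], or quadratic envelope [8], of the indicator function of $\mathcal M$. Carlsson, Gerosa and Olsson [9] study it for cardinality constraints under restricted isometry conditions. A variance term also appears in $Q$-aggregation [10, 11], from which we take the idea of differentiating towards a single element of $\mathcal M$. There the variance is measured through $X$. This makes the problem convex in the mixing weights, but one greedy step is then an instance of $(G)$. Our penalty does not depend on the data, and the objective is nonconvex when $n<p$.

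Celentano and Montanari [12] showed that symmetric convex penalties can fall short of Bayes-optimal approximate message passing (AMP), which is optimal among first order methods [13]. Global minima of some nonconvex separable problems are characterized in [14]. Greedy methods are known to benefit from decaying coefficients [15], and the use of nets and local entropy in Theorem 2 follows Birgé [16]. Connections between Gaussian widths, transport and estimation error, related to the one used for Theorem 5, appear in [17]. We know of no earlier theorem that excludes bad stationary points for arbitrary constraint sets.

## 3 The Variance Penalty

A *representation* of $\beta$ is a random vector $x$ that takes finitely many values in $\mathcal M$ and has mean $\beta$. Define
$$\Omega_{\mathcal M}(\beta)=\inf\big\{\mathbb E\|x-\beta\|^2:\ x\text{ is a representation of }\beta\big\},$$
which is finite exactly on the convex hull of $\mathcal M$. We drop the subscript when it is clear. For a constant $0<\lambda<1$, we study
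$$\min_\beta\ J(\beta),\qquad J(\beta)=\frac1n\|y-X\beta\|^2+\lambda\,\Omega(\beta).\tag{$P$}$$

Two cases are explicit. First, let $\mathcal M$ consist of the vectors with at most one nonzero entry in each group of a partition $\mathcal G$. Then $\mathbb E\|x_G\|^2=\mathbb E\|x_G\|_1^2\ge\|\beta_G\|_1^2$. Equality is attained by placing the magnitude $\|\beta_G\|_1$ on coordinate $i$ with probability proportional to $|\beta_i|$. Hence
$$\Omega(\beta)=2\sum_{i<j\in G\in\mathcal G}|\beta_i||\beta_j|.$$
This is the pairwise term of [1] with the minimum replaced by a product. Products of this kind are also used in [18]. Second, if $\mathcal M$ lies on a sphere of radius $\rho$ about the origin, then $\Omega(\beta)=\rho^2-\|\beta\|^2$ on the convex hull.

We measure the size of $\mathcal M$ as seen from one of its points. For $x_0\in\mathcal M$ and $\epsilon\ge0$, let $K_\epsilon(x_0)$ be the closed convex hull of $0$ and the vectors
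$$\frac{x-x_0}{\sqrt{\|x-x_0\|^2+\epsilon^2}},\qquad x\in\mathcal M\setminus\{x_0\}.$$
The Gaussian width of a set $K$ is $\omega(K)=\mathbb E\sup_{u\in K}\langle g,u\rangle$, where $g\sim\mathcal N(0,I_p)$. Write $\omega_\epsilon(x_0)=\omega(K_\epsilon(x_0))$. The quantity $\omega_0(x_0)$ is the usual width in analyses of the *global* minimum of $(G)$. Taking $\epsilon>0$ discounts structure finer than $\epsilon$.

**Proposition 1 (Mixing and Containment).** *The function $\Omega+\|\cdot\|^2$ is convex and lower semicontinuous, and $\Omega$ vanishes exactly on $\mathcal M$. Let $x_0\in\mathcal M$ and $\Omega(\beta)\le V<\infty$. Then for $s\in[0,1]$,*
$$\Omega\big((1-s)\beta+sx_0\big)\le(1-s)V+s(1-s)\|\beta-x_0\|^2,\tag{2}$$
*and*
$$\beta-x_0\in R\,K_\epsilon(x_0),\qquad\text{where }R^2=V+\|\beta-x_0\|^2+\epsilon^2.\tag{3}$$

These two facts complement each other. If $\Omega(\beta)$ is large compared with $\|\beta-x_0\|^2$, then by (2) a step towards $x_0$ lowers the penalty. Otherwise, by (3), the direction $\beta-x_0$ lies in a set of small width. The next proposition shows that the data detect such directions.

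**Proposition 2 (Gaussian Estimates).** *Let $K$ be a compact subset of the unit ball containing $0$. Let $t>0$ and $(\omega(K)+1+2t)/\sqrt n\le\kappa\le1$. Fix $x_0$ and put $\varsigma^2=\sigma^2+\|\beta^*-x_0\|^2$. With probability at least $1-7e^{-t^2/2}$, all $u\in K$ satisfy*
$$\|Xu\|/\sqrt n\ \ge\ \|u\|-\kappa,\tag{4}$$
$$\tfrac1n\langle y-Xx_0,Xu\rangle\ \le\ \langle\beta^*-x_0,u\rangle+5\kappa\varsigma.\tag{5}$$

**Stationary points.** The objective $J$ is a convex function plus a quadratic, so it has one-sided directional derivatives. A point with $J(\beta)<\infty$ is *stationary* if none of them is negative. Every local minimum is stationary. For $V\ge\Omega(\beta)$, define the *gap*
$$\Gamma(\beta,V)=\lambda V+\max_{x\in\mathcal M}\Big\{\tfrac2n\langle y-X\beta,X(x-\beta)\rangle-\lambda\|x-\beta\|^2\Big\}.\tag{6}$$
Averaging the braces over representations of $\beta$ shows that $\Gamma\ge0$. By (2), the derivative of $\Omega$ in the direction $x-\beta$ is at most $\|x-\beta\|^2-\Omega(\beta)$. Hence $\Gamma(\beta,\Omega(\beta))=0$ at every stationary point.

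## 4 Absence of Spurious Stationary Points

The main theorem does not require $\beta^*\in\mathcal M$, and its choice of $\lambda$ does not depend on $\sigma$.

**Theorem 1 (All Stationary Points).** *Let $\mathcal M$ be any closed set. Fix $\beta^*\in\mathbb R^p$, $x_0\in\mathcal M$, $\epsilon\ge0$ and $t>0$. Let*
$$\kappa\ge\frac{\omega_\epsilon(x_0)+1+2t}{\sqrt n},\qquad\Delta=\|\beta^*-x_0\|,\qquad\varsigma^2=\sigma^2+\Delta^2.$$
*With probability at least $1-7e^{-t^2/2}$, the following hold.*

*(a) If $0<\lambda<1-2\kappa^2$ and $c=\lambda\big(1-\frac{2\kappa^2}{1-\lambda}\big)$, then every stationary point $\beta$ of $(P)$ satisfies*
$$\sqrt{\|\beta-x_0\|^2+\Omega(\beta)}\ \le\ \frac{2(\Delta+5\kappa\varsigma)}{c}+\frac{\epsilon}{\sqrt c}.$$

*(b) If $\lambda=1/4$ and $\kappa^2\le1/48$, then every stationary point satisfies*
$$\|\beta-\beta^*\|^2\ \le\ \Delta^2+200\,\kappa^2\varsigma^2+\epsilon^2/4.$$

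*Both bounds extend to all pairs $(\beta,V)$ with $\Omega(\beta)\le V<\infty$, if $\epsilon^2$ on the right is replaced by $\epsilon^2+4\Gamma(\beta,V)$.*

*Proof.* Work on the event of Proposition 2 for $K=K_\epsilon(x_0)$. Fix $(\beta,V)$ and put
$$v=\beta-x_0,\qquad z=y-Xx_0,\qquad Q=\tfrac1n\|Xv\|^2,\qquad R^2=V+\|v\|^2+\epsilon^2.$$
Taking $x=x_0$ in (6) gives
$$2Q+\lambda(R^2-2\|v\|^2)\ \le\ \tfrac2n\langle z,Xv\rangle+\lambda\epsilon^2+\Gamma.\tag{7}$$
By (3), we have $v\in RK$. So (4) and (5) give
$$Q\ge(\|v\|-\kappa R)_+^2,\qquad\tfrac1n\langle z,Xv\rangle\le\langle\beta^*-x_0,v\rangle+5\kappa\varsigma R.\tag{8}$$
For $a,b\ge0$ and $0\le\alpha<1$,
$$(a-b)_+^2\ \ge\ \alpha a^2-\frac{\alpha}{1-\alpha}\,b^2.\tag{9}$$
Indeed, if $a\le b$ the right side is nonpositive. Otherwise the difference of the two sides is $((1-\alpha)a-b)^2/(1-\alpha)$.

For (a), bound $Q$ using (9) with $\alpha=\lambda$. The terms in $\|v\|^2$ cancel, so the left side of (7) is at least $cR^2$. Thus
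$$cR^2\ \le\ \tfrac2n\langle z,Xv\rangle+\lambda\epsilon^2+\Gamma.\tag{10}$$
By (8) and $\|v\|\le R$, the first term on the right is at most $2(\Delta+5\kappa\varsigma)R$. Solving the quadratic inequality gives
$$R\le\frac{2(\Delta+5\kappa\varsigma)}c+\sqrt{\frac{\lambda\epsilon^2+\Gamma}c}.$$

For (b), use $\alpha=3/4$. The left side of (7) is then at least $\|v\|^2+(\frac14-6\kappa^2)R^2\ge\|v\|^2+R^2/8$. Therefore
$$\|\beta-\beta^*\|^2-\Delta^2=\|v\|^2-2\langle\beta^*-x_0,v\rangle\ \le\ 10\kappa\varsigma R-\frac{R^2}8+\frac{\epsilon^2}4+\Gamma.$$
The first two terms on the right sum to at most $200\kappa^2\varsigma^2$. ∎

Stationary points exist on this event, because (8) shows that the sublevel sets of $J$ are bounded. If $\sigma=0$ and $\beta^*\in\mathcal M$, part (a) says that $\beta^*$ is the *only* stationary point as soon as
$$n>\frac{2\,(\omega_0(\beta^*)+1+2t)^2}{1-\lambda}.\tag{11}$$
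Part (b) has leading constant one and, for $\epsilon=0$, a remainder of order $1/n$. The global minimum of $(G)$ has no such guarantee, since an estimator confined to a two-point set can have excess risk of order $n^{-1/2}$ [19].

The factor two in (11) cannot be lowered.

**Proposition 3 (Sharpness).** *Let $\mathcal M=\{\mathbf e_1,\dots,\mathbf e_p\}$ be the standard basis, $\beta^*=\mathbf e_1$ and $\sigma=0$. Fix $\gamma>0$. If $n\le(2-\gamma)\,\omega_0(\beta^*)^2$, then with probability tending to one as $p\to\infty$, problem $(P)$ has a local minimum other than $\beta^*$ for every $\lambda>0$.*

**A greedy algorithm.** The maximizer in (6) is a Euclidean projection onto $\mathcal M$. So the Frank–Wolfe method [20], applied to representations, needs to store only a mean and a variance. It never evaluates $\Omega$.

> **Algorithm 1.** Start from any $\beta\in\mathcal M$ and $V=0$. Write $F=\frac1n\|y-X\beta\|^2+\lambda V$. Repeat:
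>
> *Stage 1.* Let $x$ be a point of $\mathcal M$ nearest to $\beta+X^\top(y-X\beta)/(\lambda n)$.
>
> *Stage 2.* Replace $(\beta,V)$ by $\big((1-s)\beta+sx,\ (1-s)V+s(1-s)\|x-\beta\|^2\big)$, choosing $s\in[0,1]$ to minimize $F$.

By (2), the inequality $V\ge\Omega(\beta)$ is preserved.

**Proposition 4 (Convergence).** *Let $\Lambda=\max\{1,\|X\|_{\rm op}^2/(\lambda n)\}$ and let $F_0$ be the initial value of $F$. For $0<\xi\le F_0$, Algorithm 1 reaches $\Gamma\le\xi$ within $16\Lambda^2F_0^2/\xi^2$ steps. On the event of Theorem 1(a) with $\sigma=\Delta=\epsilon=0$, each step multiplies $F$ by at most $1-c^2/(64\Lambda^2)$, and $(1-\kappa)\|\beta-\beta^*\|\le2\sqrt{F/\lambda}$.*

## 5 Comparing the Variance Penalty with Other Methods

Throughout, $C$ denotes a universal constant whose value may change.

**Arbitrary estimators.** Let $\mathcal M$ be compact with diameter at most $2^Lr$, where $r>0$ is a target accuracy and $L\ge1$ is an integer. Say that an error is *attainable* if some estimator in model (1), of any computational cost, has smaller Euclidean error with probability at least $1/2$ for every $\beta^*\in\mathcal M$. We use either of two assumptions, each of which defines a number $d$.

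- **A1:** With $d$ samples, error $\sigma'/2$ is attainable at every noise level $\sigma'\ge r$.
- **A2:** $\mathcal M$ is star-shaped, and error $r/2$ is attainable with $n$ samples at noise level $\sigma>0$. Here $d=nr^2/\sigma^2$.

Assumption **A1** says that $d$ samples permit stable recovery down to resolution $r$. Assumption **A2** says that the minimax error is at most $r/2$.

**Theorem 2 (Optimality).** *Assume **A1** or **A2**, and let $d'=d+\log(2L)+t^2$. Let $\mathcal M_r$ be a maximal $r$-separated subset of $\mathcal M$, and use $\Omega_{\mathcal M_r}$ in $(P)$ with $\lambda=1/4$. If $n\ge Cd'$, then for each $\beta^*\in\mathcal M$, with probability at least $1-7e^{-t^2/2}$, every stationary point satisfies*
$$\|\beta-\beta^*\|^2\le2r^2+C\sigma^2d'/n.$$

*Proof sketch.* Fano's inequality bounds the local packing numbers of $\mathcal M$ at all scales above $r$. Chaining turns this into a bound on the width of $\mathcal M_r$, and Theorem 1(b) applies.

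Thus, apart from the iterated logarithm $\log L$, requiring all stationary points to be accurate costs only a constant factor in samples. Under **A2**, and with the same proviso, all stationary points attain the minimax rate whenever that rate is a small fraction of $\sigma$.

**Selecting representatives.** Let $\mathcal R_k$ be the set of vectors with at most $k$ nonzero entries, no two in the same group of $\mathcal G$. As in the simulations of [1], we allow correlation within groups.

- **A3:** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors. The matrix $\Sigma\succ0$ is block diagonal along $\mathcal G$, has unit diagonal, and has off-diagonal entries of magnitude at most $\rho<1$.

The variance in $\Omega$ is now measured in the norm $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$. Projecting $v$ onto $\mathcal R_k$ in this norm is easy: keep the largest entry of $\Sigma v$ in each group, in magnitude, and then the $k$ largest of these.

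**Theorem 3 (Signed Support Recovery).** *Assume **A3**, and let $\beta^*\in\mathcal R_k$ have support $S$ of size $k$. Take $\mathcal M=\mathcal R_k$ and $\lambda=1/4$. Suppose*
$$n\ge Ck\log(ep/k),\qquad\min_{i\in S}|\beta_i^*|\ge C\sigma\sqrt{\frac{\log p}{n(1-\rho^2)}}.$$
*Then with probability at least $1-C/p$, problem $(P)$ has exactly one stationary point. It is the least squares estimate on $S$, and it has the signs of $\beta^*$.*

*Proof sketch.* Apply (10) with $x_0$ equal to the least squares estimate on $S$. An element of $\mathcal R_k$ can add a false variable only by dropping a true one. This makes the right side of (10) at most $cR^2/2$, so $R=0$.

The first condition does not involve $\rho$. In the second, the factor $1-\rho^2$ is needed even to distinguish two columns with correlation $\rho$.

**Convex penalties.** Return to $\Sigma=I$. Suppose the groups have equal size and their number is a multiple of $k$. For $0<q<1$, let $\mathcal D\subset\mathcal R_k$ consist of the vectors whose sorted magnitudes satisfy $|\beta|_{(j+1)}\le q|\beta|_{(j)}$. The magnitudes themselves are unknown. Projection onto $\mathcal D$ requires a sort and a convex quadratic program.

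**Theorem 4 (Separation from Convexity).** *Let $\sigma=0$, fix $\gamma\in(0,1)$, and let $k\to\infty$ and $p/k\to\infty$. The ratio $q$ may vary with $k$ and $p$.*

*(a) Take $\mathcal M=\mathcal D$ and $\lambda=\gamma/4$, and suppose*
$$n\ge(2+\gamma)\Big(\sqrt k+2\sqrt{\log(2p)/(1-q)}\Big)^2.$$
*Then each $\beta^*\in\mathcal D$ is, with probability tending to one, the only stationary point of $(P)$.*

*(b) Suppose $n\le(2-\gamma)k\log(p/k)$, and let $f:\mathbb R^p\to\mathbb R\cup\{\infty\}$ be any convex function chosen independently of the data. Then there is a $\beta^*\in\mathcal D$ which, with probability tending to one, is not the unique minimizer of $f$ subject to $X\beta=y$.*

*Proof sketch.* Decay bounds the $\ell_1$ norm of the false entries by a multiple of their $\ell_2$ norm, which gives (a). For (b), moving one entry of a random signal to a new position often does not increase $f$. By convexity, these moves generate a cone of directions along which $f$ does not increase. The size of that cone does not depend on the magnitudes of the entries.

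If $1-q\gg(\log p)/k$, the two sample sizes are $(2+o(1))k$ and $(2-o(1))k\log(p/k)$. Already for $1-q=\log(2p)/k\le1/2$, part (a) needs only $O(k)$ samples, and the signals used in (b) have effect sizes within a polynomial range. This confirms, in terms of sample size, the suggestion of [1] that nonconvexity can be necessary.

**Message passing.** Let the groups have a fixed size $m$. Suppose the blocks $\sqrt p\,\beta_G^*$ are drawn independently from a law $\mu$ on $\mathbb R^m$ with finite second moment, and that $n/p\to\delta$. For independent $B\sim\mu$ and $Z\sim\mathcal N(0,I_m)$, put
$$\operatorname{mmse}(\tau)=\mathbb E\big\|B-\mathbb E[B\mid B+\sqrt\tau Z]\big\|^2,\qquad D=\sup_{\tau>0}\frac{\operatorname{mmse}(\tau)}{m\tau}\le1.$$
The state evolution of Bayes-optimal AMP is $\tau\mapsto(\sigma^2+\operatorname{mmse}(\tau)/m)/\delta$ [21]. Without noise it tends to zero if $\delta>D$, and does not if $\delta<D$. So $D$ is the recovery threshold of AMP.

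Let $a$ be an independent copy of $\beta^*$, and let $\mathcal M$ consist of all rearrangements of the blocks of $a$. This set lies on a sphere. Up to a constant, $(P)$ is therefore ridge regression with a *negative* parameter on a polytope:
$$\min_{\beta\in\operatorname{conv}\mathcal M}\ \frac1n\|y-X\beta\|^2-\lambda\|\beta\|^2.\tag{12}$$
Projection onto $\mathcal M$ is an assignment problem.

**Theorem 5 (Within a Factor Four of AMP).** *For every $\mu$ and every $\delta>4D/(1+D)$, there are $\lambda\in(0,1)$ and $A<\infty$, depending only on $\delta$ and $D$, such that*
$$\sup\big\{\|\beta-\beta^*\|^2:\ \beta\text{ is stationary for (12)}\big\}\le A\sigma^2+o_P(1).$$

*Proof sketch.* The width of $\mathcal M$ is controlled by the Wasserstein distance from $\mu$ to its Gaussian smoothings. A small value of $D$ forces entropy to grow quickly under smoothing, and this forces the distance to be nearly maximal. The result is $\omega_\epsilon^2/p\le2D/(1+D)+o_P(1)$. Theorem 1(a) contributes the remaining factor two.

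## 6 Conclusion

For Gaussian designs, the statistical benefit of a nonconvex constraint need not come with bad local minima. One construction removes them for every closed set, including all finite unions of convex balls proposed in [1]. Its stationary points match the best estimators up to constants in the sense of Theorem 2, and can improve on every convex penalty by an unbounded factor.

Three limitations remain. First, Algorithm 1 needs projections onto $\mathcal M$ in the norm given by the covariance. These are efficient in Theorems 3–5, but not for every set. Second, we treated only Gaussian designs, although the proof of Theorem 1 uses the design only through (4) and (5). Third, we do not know the best constant in Theorem 5, or whether another penalty removes the term $\log L$ from Theorem 2.

# Supplementary Material

We use Gaussian concentration throughout: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The expected maximum of $N$ such functions is at most their largest mean plus $\sqrt{2\log N}$. See [22] for these tools, Dudley's inequality and singular value bounds.

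## A Proofs of Section 3

### A.1 Proof of Proposition 1

We have $\Omega(\beta)+\|\beta\|^2=\inf\mathbb E\|x\|^2$ over representations of $\beta$. Mixing representations shows that this is convex.

For lower semicontinuity, let $\beta_j\to\beta$ have representations with bounded second moments. By Carathéodory's theorem, $p+2$ atoms suffice. Along a subsequence, the weights converge and each atom either converges in $\mathcal M$ or tends to infinity. By the second moment bound, atoms of the latter kind contribute nothing to the limiting mass or mean. The others form a representation of $\beta$ whose second moment is at most the limit inferior.

Clearly $\Omega=0$ on $\mathcal M$, and $\Omega(\beta)\ge\operatorname{dist}(\beta,\mathcal M)^2>0$ elsewhere. Inequality (2) follows from convexity and the identity
$$(1-s)\|\beta\|^2+s\|x_0\|^2-\|(1-s)\beta+sx_0\|^2=s(1-s)\|\beta-x_0\|^2.$$

For (3), let $x$ represent $\beta$ and put $\ell(x)=\sqrt{\|x-x_0\|^2+\epsilon^2}$. Then $x-x_0\in\ell(x)K_\epsilon(x_0)$, so by convexity $\beta-x_0\in\mathbb E[\ell(x)]\,K_\epsilon(x_0)$. Moreover,
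$$(\mathbb E\,\ell(x))^2\le\mathbb E\|x-\beta\|^2+\|\beta-x_0\|^2+\epsilon^2.$$
Take the infimum over representations, using that $K_\epsilon(x_0)$ is compact, convex and contains $0$. ∎

### A.2 Proof of Proposition 2

We use Gordon's min–max inequality in the form of [23, Theorem 3]. For compact sets $K,K'$, continuous $\psi$, and independent standard Gaussian vectors $g,h$,
$$\mathbb P\Big(\min_{u\in K}\max_{u'\in K'}\langle u',Xu\rangle+\psi(u,u')<b\Big)\le2\,\mathbb P\Big(\min_{u\in K}\max_{u'\in K'}\|u\|\langle h,u'\rangle+\|u'\|\langle g,u\rangle+\psi(u,u')\le b\Big).$$
Let $K'$ be the unit sphere and $\psi=-\sqrt n\|u\|$. The expression on the right becomes
$$\min_{u\in K}\ \|u\|(\|h\|-\sqrt n)+\langle g,u\rangle.$$
Since $\sqrt n-1\le\mathbb E\|h\|\le\sqrt n$, this exceeds $-(1+t)-(\omega(K)+t)$ except with probability $2e^{-t^2/2}$. So (4) fails with probability at most $4e^{-t^2/2}$.

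Inequality (5) is trivial if $\varsigma=0$. Otherwise $z=y-Xx_0$ has independent $\mathcal N(0,\varsigma^2)$ entries. Regressing the rows of $X$ on these entries gives
$$X=z(\beta^*-x_0)^\top/\varsigma^2+\tilde X,$$
where $\tilde X$ is independent of $z$ and has independent centered Gaussian rows with covariance at most $I$. With $\chi=\|z\|/(\varsigma\sqrt n)$ and $\tilde g=\tilde X^\top z/\|z\|$,
$$\tfrac1n\langle z,Xu\rangle=\chi^2\langle\beta^*-x_0,u\rangle+\chi\varsigma\langle\tilde g,u\rangle/\sqrt n.$$
The vector $\tilde g$ is Gaussian with covariance at most $I$, so $\mathbb E\sup_K\langle\tilde g,u\rangle\le\omega(K)$ by Jensen's inequality. Except with probability $3e^{-t^2/2}$, we have $|\chi-1|\le\kappa$ and $\sup_K\langle\tilde g,u\rangle\le\kappa\sqrt n$. The last display then exceeds $\langle\beta^*-x_0,u\rangle$ by at most
$$\kappa(2+\kappa)\varsigma+(1+\kappa)\kappa\varsigma\le5\kappa\varsigma.\qquad∎$$

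## B Proofs of Section 4

### B.1 Two Facts about Cones

The statistical dimension of a closed convex cone $\mathcal C$ is $\operatorname{sd}(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}g\|^2$, where $\Pi_{\mathcal C}$ is the projection. It is additive over orthogonal sums. By [24, Theorem 7.1], if $b=\operatorname{sd}(\mathcal C)-n>0$, then
$$\mathbb P\big(\mathcal C\cap\ker X=\{0\}\big)\le4\exp\Big(-\frac{b^2/8}{\operatorname{sd}(\mathcal C)+b}\Big).\tag{13}$$

Let $\mathcal C_\ell$ be the cone generated by $\mathbf e_i-\mathbf e_1$ for $2\le i\le\ell+1$. We claim that
$$\operatorname{sd}(\mathcal C_\ell)\ge(2-o(1))\log\ell\qquad\text{as }\ell\to\infty.\tag{14}$$
Fix $N$ and choose $N$ disjoint sets of $\lfloor\ell/N\rfloor$ indices from $\{2,\dots,\ell+1\}$. In each set take the index $i$ with the largest $g_i$, and let $u$ be the average of the corresponding vectors $\mathbf e_i-\mathbf e_1$. Then $u\in\mathcal C_\ell$, $\|u\|^2=1+1/N$, and $\mathbb E\langle g,u\rangle=(1-o(1))\sqrt{2\log\ell}$. Since $\|\Pi_{\mathcal C_\ell}g\|\ge\langle g,u\rangle/\|u\|$, Jensen's inequality and $N\to\infty$ give (14).

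### B.2 Proof of Proposition 3

Here $\omega_0(\beta^*)=\mathbb E\max_i(g_i-g_1)/\sqrt2\le\sqrt{\log p}$, so $n\le(2-\gamma)\log p$. By (13) and (14), with probability tending to one, $\ker X$ contains a vector $\sum_{i\ge2}c_i(\mathbf e_i-\mathbf e_1)$ with $c_i\ge0$ and $\sum c_i=1$. Thus the face $\mathcal F=\operatorname{conv}\{\mathbf e_2,\dots,\mathbf e_p\}$ contains a solution of $X\beta=y$.

On the simplex, $J=H+\lambda$, where $H(\beta)=\frac1n\|y-X\beta\|^2-\lambda\|\beta\|^2$. Let $\bar\beta$ minimize $H$ on $\mathcal F$. By the previous paragraph, $H(\bar\beta)<0$. Every point of the simplex near $\bar\beta$ has the form $(1-s)\beta+s\mathbf e_1$ with $\beta\in\mathcal F$ and $s\ge0$ small. Since $y=X\mathbf e_1$,
$$H\big((1-s)\beta+s\mathbf e_1\big)=(1-s)^2H(\beta)-\lambda s^2\ \ge\ H(\bar\beta)+(2s-s^2)|H(\bar\beta)|-\lambda s^2.$$
For small $s$ this is at least $H(\bar\beta)$. So $\bar\beta\ne\beta^*$ is a local minimum. ∎

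### B.3 Proof of Proposition 4

Completing the square shows that the point $x$ of Stage 1 attains the maximum in (6). Put $u=x-\beta$. A step of length $s$ changes $F$ to
$$F-s\Gamma+s^2\big(\tfrac1n\|Xu\|^2-\lambda\|u\|^2\big).$$
Let $E=\frac1n\|y-X\beta\|^2$. Since $\Gamma\ge0$,
$$\lambda\|u\|^2\le\lambda V+2\sqrt{E\Lambda\lambda}\,\|u\|\le\lambda V+2\Lambda E+\tfrac12\lambda\|u\|^2.$$
Hence $\frac1n\|Xu\|^2\le\Lambda\lambda\|u\|^2\le4\Lambda^2F$. The new value of $F$ is therefore at most
$$F-s\Gamma+4\Lambda^2s^2F\qquad\text{for every }s\in[0,1].\tag{15}$$
If $\Gamma>\xi$, the choice $s=\xi/(8\Lambda^2F_0)$ lowers $F$ by more than $\xi^2/(16\Lambda^2F_0)$. As $F\ge0$, the first claim follows.

Now let $\sigma=\Delta=\epsilon=0$, and use the notation from the proof of Theorem 1. Then $z=0$. Inequality (10) gives $R^2\le\Gamma/c$, and (7) gives $2Q\le\Gamma+R^2$. So
$$F=Q+\lambda V\le\tfrac12\Gamma+\tfrac32R^2\le2\Gamma/c.$$
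Taking $s=c/(16\Lambda^2)$ in (15) gives the stated contraction. Finally, (8) gives $(1-\kappa)\|v\|\le\sqrt Q+\kappa\sqrt V\le2\sqrt{F/\lambda}$. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 2

Let $\tau\ge r$, and let $\mathcal P\subseteq\mathcal M$ be $\tau$-separated with diameter at most $4\tau$. We claim that
$$\log|\mathcal P|\le16d+2.\tag{16}$$
With $N$ samples and noise level $\sigma'$, the Kullback–Leibler divergence between the laws of $(X,y)$ under parameters $x$ and $x'$ is $N\|x-x'\|^2/(2\sigma'^2)$.

Under **A1**, take $N=d$ and $\sigma'=\tau$. Under **A2**, shrink $\mathcal P$ towards the star center by the factor $r/\tau$, which keeps it inside $\mathcal M$, and take $N=n$ and $\sigma'=\sigma$. In both cases all divergences are at most $8d$. In both cases the assumed estimator identifies each element of the set with probability at least $1/2$. Fano's inequality gives $\frac12\log|\mathcal P|\le8d+\log2$, which proves (16).

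For subsets of $\mathcal M_r$, the bound (16) also holds when $\tau<r$, since such a subset is $r$-separated with diameter at most $4r$. So for every $\tau>0$, the part of $\mathcal M_r$ in a ball of radius $2\tau$ is covered by $e^{16d+2}$ balls of radius $\tau$. By iteration, the part in a ball of radius $\tau$ is covered by $e^{j(16d+2)}$ balls of radius $2^{-j}\tau$. For $x_0\in\mathcal M_r$, Dudley's inequality now gives
$$\mathbb E\sup\big\{\langle g,x-x_0\rangle:\ x\in\mathcal M_r,\ \|x-x_0\|\le\tau\big\}\le C\tau\sqrt{d+1}.$$

Split $\mathcal M_r\setminus\{x_0\}$ into the $L$ shells $2^{j-1}r\le\|x-x_0\|\le2^jr$. On each shell, the supremum of $\langle g,x-x_0\rangle_+/\|x-x_0\|$ is $1$-Lipschitz in $g$ and has mean at most $2C\sqrt{d+1}$. Hence, for the set $\mathcal M_r$,
$$\omega_0(x_0)\le2C\sqrt{d+1}+\sqrt{2\log L}.$$
By maximality, we can choose $x_0$ with $\Delta\le r$. Apply Theorem 1(b) with $\epsilon=0$ and $\kappa^2$ a constant multiple of $d'/n$. The condition on $n$ ensures $\kappa^2\le1/200$. The squared error is then at most
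$$r^2+200\kappa^2(\sigma^2+r^2)\le2r^2+C\sigma^2d'/n.\qquad∎$$

### C.2 Proof of Theorem 3

In whitened coordinates, let $K$ be the closed convex hull of $0$ and *all* normalized differences of elements of $\mathcal R_k$. These differences lie in at most $\binom pk^2$ subspaces of dimension at most $2k$. Hence
$$\omega(K)\le\sqrt{2k}+2\sqrt{k\log(ep/k)}.$$
Take $t^2=2\log p$. By the condition on $n$, inequality (4) holds on $K$ with $\kappa^2=1/48$, except with probability $7/p$. The derivation of (10) used only (3), (4) and (6). So (10) holds with $\epsilon=0$ and $c\ge1/5$, in the norm $\|\cdot\|_\Sigma$, simultaneously for all $x_0\in\mathcal R_k$.

Let $x_0$ be the least squares estimate on $S$ and let $z=y-Xx_0$. Then $X_S^\top z=0$. For $j\notin S$, let $\rho_j$ be the correlation of variable $j$ with the element of $S$ in its group, or zero if there is none. By **A3**, the column $X_j$ is a multiple of a column of $X_S$ plus $\sqrt{1-\rho_j^2}\,Z_j$, where $Z_j$ is standard Gaussian and independent of $(X_S,w)$.

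The matrix $X_S$ has independent standard entries. Except with probability $C/p$, its least singular value is at least $\sqrt n/2$, and $\|z\|\le\|w\|\le2\sigma\sqrt n$. Put $\eta=4\sigma\sqrt{(\log p)/n}$. Gaussian tail bounds and a union bound give, again except with probability $C/p$,
$$\|x_0-\beta^*\|_\infty\le\eta,\qquad|X_j^\top z|/n\le\eta\sqrt{1-\rho_j^2}\quad\text{for }j\notin S.$$
Let $b=\min_S|\beta_i^*|$. We may assume $b\sqrt{1-\rho^2}\ge40\eta$. Then $x_0$ has the signs of $\beta^*$, and $|x_{0,i}|\ge b/2$ on $S$.

Fix $x\in\mathcal R_k$, and let $T$ be the part of its support outside $S$. Match each $j\in T$ with a distinct $i\in S$ as follows. If the group of $j$ meets $S$, take that element of $S$. Otherwise take an element of $S$ on whose group $x$ vanishes. There are enough of these, because $x$ occupies at most $k$ groups. Different pairs involve different groups, and the correlation within a pair is $\rho_j$. Therefore
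$$\|x-x_0\|_\Sigma^2\ \ge\ \sum_{(i,j)}(1-\rho_j^2)\max\{x_j^2,x_{0,i}^2\}\ \ge\ \frac{b\sqrt{1-\rho^2}}2\sum_{j\in T}\sqrt{1-\rho_j^2}\,|x_j|.$$
It follows that
$$\tfrac2n\langle z,X(x-x_0)\rangle\le2\eta\sum_{j\in T}\sqrt{1-\rho_j^2}\,|x_j|\le\tfrac1{10}\|x-x_0\|_\Sigma^2.$$
Averaging over representations of any $\beta$ gives
$$\tfrac2n\langle z,X(\beta-x_0)\rangle\le\tfrac1{10}\big(\Omega(\beta)+\|\beta-x_0\|_\Sigma^2\big).\tag{17}$$
If $\beta$ is stationary, then (10) and (17) give $R^2/5\le R^2/10$, so $\beta=x_0$. Conversely, (17) implies $J(\beta)\ge J(x_0)-\frac1{10}\|\beta-x_0\|_\Sigma^2$ for all $\beta$. So $x_0$ is stationary. ∎

### C.3 Proof of Theorem 4

**Part (a).** Let $S$ be the support of $\beta^*$ and let $x\in\mathcal D$. Let $u_1\ge u_2\ge\cdots$ be the sorted magnitudes of $x_{S^c}$. They satisfy $u_{j+1}\le qu_j$, so
$$\Big(\sum_ju_j\Big)^2=\sum_ju_j^2+2\sum_ju_j\sum_{i>j}u_i\le\frac{1+q}{1-q}\sum_ju_j^2.$$
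Hence
$$\langle g,x-\beta^*\rangle\le\Big(\|g_S\|+\sqrt{2/(1-q)}\,\|g\|_\infty\Big)\|x-\beta^*\|.$$
Taking expectations gives $\omega_0(\beta^*)\le\sqrt k+2\sqrt{\log(2p)/(1-q)}$. Since $2/(1-\gamma/4)<2+\gamma$, condition (11) holds with $t=k^{1/4}$ for large $k$.

**Part (b).** Since $n<p$, the claim is immediate if $f$ is infinite somewhere on $\mathcal D$. Assume it is finite there. Split the coordinates into $k$ blocks of size $N=p/k$, each a union of groups. Choose $I_j$ uniformly and independently in block $j$, and put
$$\beta^*=\sum_{j=1}^kq^j\,\mathbf e_{I_j}\in\mathcal D.$$
Let $T_j$ be the set of indices $i\ne I_j$ in block $j$ with
$$f\big(\beta^*+q^j(\mathbf e_i-\mathbf e_{I_j})\big)\le f(\beta^*).$$

Condition on the indices in the other blocks, and order the $N$ choices of $I_j$ by the resulting value of $f$. The rank of $I_j$ is uniform, and $|T_j|$ is at least this rank minus one. So $|T_j|\ge N/\log N$ with probability $1-o(1)$.

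Let $\mathcal C$ be the cone generated by all vectors $\mathbf e_i-\mathbf e_{I_j}$ with $i\in T_j$ and $j\le k$. It is an orthogonal sum of copies of the cones $\mathcal C_{|T_j|}$. By (14),
$$\mathbb E\operatorname{sd}(\mathcal C)\ge(2-o(1))\,k\log N,$$
uniformly in $f$. Fix a realization of $\beta^*$ for which $\operatorname{sd}(\mathcal C)$ is at least its mean. By (13), with probability tending to one there is a nonzero $v\in\mathcal C\cap\ker X$. For small $s>0$, the point $\beta^*+sv$ is a convex combination of $\beta^*$ and the points that define the sets $T_j$. So $f(\beta^*+sv)\le f(\beta^*)$, while $X(\beta^*+sv)=y$. ∎

### C.4 Proof of Theorem 5

Let $\mu_\tau$ be the law of $B+\sqrt\tau Z$. Write $h$ for differential entropy and $W_2$ for the quadratic Wasserstein distance.

**Step 1: a transport inequality.** We show that for all $\tau>0$,
$$W_2^2(\mu,\mu_\tau)\ \ge\ m\tau\,\frac{1-D}{1+D}.\tag{18}$$
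The relation between mutual information and estimation error [26] gives
$$\frac{d}{ds}h(\mu_s)=\frac m{2s}-\frac{\operatorname{mmse}(s)}{2s^2}\ge\frac{m(1-D)}{2s}.$$
Hence $e^{(h(\mu_\tau)-h(\mu_s))/m}\ge(\tau/s)^{(1-D)/2}$ for $0<s\le\tau$.

Next we use the dimensional evolution variational inequality for the heat flow [25, Theorem 3.17], in $\mathbb R^m$ and with time measured by the added variance. It states that for every law $\nu$ with finite entropy and second moment, and almost every $s>0$,
$$\frac d{ds}W_2^2(\mu_s,\nu)\le m\Big(1-e^{(h(\nu)-h(\mu_s))/m}\Big).$$
The function being differentiated is locally Lipschitz on $(0,\infty)$ and continuous at $0$. Take $\nu=\mu_\tau$ and integrate over $(0,\tau)$. This gives
$$W_2^2(\mu,\mu_\tau)\ge m\int_0^\tau\Big((\tau/s)^{(1-D)/2}-1\Big)\,ds=m\tau\Big(\frac2{1+D}-1\Big),$$
which is (18).

**Step 2: the width.** Fix $\vartheta$ with $2D/(1+D)<\vartheta<\delta/2$, and fix $\epsilon>0$. For any vector $v$, the quantity $m\operatorname{dist}(v,\mathcal M)^2$ is the squared $W_2$ distance between the empirical laws of the blocks of $\sqrt p\,v$ and $\sqrt p\,a$. Empirical laws of independent samples with finite second moment converge in $W_2$.

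Let $x_0$ be a point of $\mathcal M$ nearest to $\beta^*$. It follows that $\Delta=o_P(1)$, and that
$$\operatorname{dist}\big(x_0+\sqrt{\tau/p}\,g,\ \mathcal M\big)^2=W_2^2(\mu_\tau,\mu)/m+o_P(1)\ \ge\ (1-\vartheta)\tau+o_P(1).$$
The distance on the left is Lipschitz in $\sqrt\tau$ with constant $\|g\|/\sqrt p\to1$. So the error is uniform for $\tau$ in compact intervals. Expanding the square gives, uniformly over $x\in\mathcal M$ and such $\tau$,
$$2\sqrt{\tau/p}\,\langle g,x-x_0\rangle\le\|x-x_0\|^2+\vartheta\tau+o_P(1).$$

Choose $\tau=(\|x-x_0\|^2+\epsilon^2)/\vartheta$. With probability tending to one, these values lie in a fixed compact interval, because $\|x-x_0\|\le2\|a\|$. The right side becomes $2\vartheta\tau-\epsilon^2+o_P(1)$. So with probability tending to one,
$$\langle g,x-x_0\rangle\le\sqrt{\vartheta p}\,\sqrt{\|x-x_0\|^2+\epsilon^2}\qquad\text{for all }x\in\mathcal M.$$
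Given $(\beta^*,a)$, the supremum of $\langle g,u\rangle$ over $K_\epsilon(x_0)$ has variance at most one, so its mean is within one of its median. Therefore $\omega_\epsilon(x_0)\le\sqrt{\vartheta p}+1$ with probability tending to one.

**Step 3: conclusion.** Fix $\kappa$ with $\vartheta/\delta<\kappa^2<1/2$, and fix $0<\lambda<1-2\kappa^2$. These choices depend only on $\delta$ and $D$. Condition on $(\beta^*,a)$ and apply Theorem 1(a) with $t=p^{1/4}$. With probability tending to one, all stationary points satisfy
$$\|\beta-\beta^*\|\le\frac{10\kappa\sigma}c+\frac\epsilon{\sqrt c}+o_P(1).$$
Since $\epsilon>0$ is arbitrary, the theorem holds with $A=100\kappa^2/c^2$. ∎
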